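# The Laws of Robust Program Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic program analysis that obeys the laws of Pre-Kleene algebra cannot lose precision when a loop is unrolled or split into phases. This paper asks which other refactorings are safe. We give a language model for Pre-Kleene algebra and show that its inequational theory is coNP-complete. Robustness under linear simulations implies no further inequations, provided that the refactored program has no trivial loops. Under the same proviso, if the original program is a deterministic reducible flow graph, then one familiar analysis is a worst case: a refactoring is safe for linear recurrence analysis (or for the polyhedral iteration operator) only if it is safe in every Pre-Kleene algebra.

We use these results to classify the stuttering simulations between reducible flow graphs that preserve the root and have no cycle of stuttering edges. Consider analyses over linear arithmetic that obey the Pre-Kleene laws and summarize `skip` exactly. *Every* such analysis respects a simulation if and only if it is loop-preserving, which is the converse of a theorem of Kincaid and Zhu. *Some* such analysis respects it if and only if it preserves loop membership. In particular, none is robust under loop rotation. Finally, we determine when all infeasible pairs of branches can be removed from a loop without risking precision.

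## 1 Introduction

Two programs with the same executions need not receive the same analysis result. Programmers and compilers restructure loops routinely, so the user of an analysis would like to know which of these changes can cost a proof.

An algebraic analysis evaluates a regular expression that describes the paths of a program, using an approximate iteration operator for the star. A refactoring replaces an expression $e'$ by an expression $e$. It is safe if $e\le e'$ holds whatever the individual statements are. Kincaid and Zhu [1] show that every robust algebraic analysis respects the refactorings described by *loop-preserving stuttering simulations*. Their proof uses five laws of iteration, and their condition is only shown to be sufficient. One might hope for more:

- *(More laws)* Robustness under linear transformations is a strong requirement, and might imply further laws.
- *(Better bounds for particular analyses)* An operator as simple as linear recurrence analysis might tolerate more refactorings than an arbitrary one.
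- *(Better analyses)* A carefully designed operator might respect all stuttering simulations.

We show that each hope fails, and find the exact boundaries. Throughout, an *analysis* is an iteration operator on linear arithmetic formulas that obeys the five laws and summarizes `skip` exactly. Our contributions are as follows.

- (Section 4) We characterize the consequences of the five laws. Deciding them is coNP-complete, and takes polynomial time for reducible flow graphs when the original is deterministic.
- (Section 5) Every other inequation without trivial loops on its left-hand side fails in some computable robust analysis.
- (Section 6) If its right-hand side comes from a deterministic reducible flow graph, it already fails for linear recurrence analysis and for the polyhedral iteration operator, the running examples of [1].
- (Section 7) Among root-preserving stuttering simulations of reducible flow graphs without stuttering cycles, we identify those that every analysis respects and those that some analysis respects. We also characterize when the infeasible pairs of branches of a single loop can all be removed safely.

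### 1.1 Related Work

**Program transformation and analysis.** The five laws are due to Cyphert, Breck, Kincaid and Reps [2]. They observed that removing infeasible paths can lose precision, and gave a refinement algorithm that is guaranteed not to. The idea of refining a loop along the components of a graph of feasible pairs, used in Section 7.2, is theirs. That work and [1, Theorem 5] are the closest to ours. Both give sufficient conditions for safety, whereas we give necessary and sufficient ones. The operators that we show to be worst cases are taken from [1] and go back to [3, 4].

**Kleene algebra.** Kozen [5] proved Kleene algebra complete for regular languages. The passage from words to relations on a path is standard [6], as is the use of closed languages to model additional laws [7]. Our hardness reduction is the one for expressions without stars [8]. The name "pre-Kleene algebra" is also used for different axioms [9, 10].

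The new difficulty here is that a countermodel must make the analysis imprecise in a prescribed way. We achieve this with convex combinations, and control the result by a flow argument like the one for the state equation of acyclic Petri nets [11].

## 2 Overview

The following programs have the same executions.

```
P1:  x = 0; while (*) { x += 2; }                 assert(x != 3);
P2:  x = 0; while (*) { x += 2; if (*) x += 2; }  assert(x != 3);
```

The polyhedral iteration operator summarizes the first loop as $\exists k\in\mathbb N.\ x'=x+2k$, which proves the assertion. It summarizes the second as $\exists k\in\mathbb N.\ x+2k\le x'\le x+4k$, which does not. The spurious transition from $0$ to $3$ is the average of a path of length one and a path of length two. Section 6 turns this observation into a general construction.

The example depends on $k$ being an integer. If $k$ ranges over the non-negative rationals, both programs receive the same, weaker, summary. Other refactorings cannot be accommodated by any choice of operator, so there are three classes.

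| Refactoring | Inequation | Safe for |
|---|---|---|
| Unrolling | $(aa)^*(1+a)\le a^*$ | every analysis |
| Phase splitting | $a^*b^*\le(a+b)^*$ | every analysis |
| Uneven unrolling | $(a+aa)^*\le a^*$ | some, but not the polyhedral operator |
| Nesting | $a^*(ba^*)^*\le(a+b)^*$ | some, but not the polyhedral operator |
| Rotation | $a(ba)^*\le(ab)^*a$ | no analysis |

## 3 Background and Notation

### 3.1 Analyses

A **transition formula** over a finite set of variables $X$ is a formula of linear integer/rational arithmetic over $X\cup X'$. We identify it with the relation that it defines on $\mathbb Q^X$. This arithmetic is decidable, and its definable subsets of $\mathbb N$ are ultimately periodic [12].

The transition formulas over $X$ form an idempotent semiring $\mathbf{TF}(X)$ under union and composition, with $0$ the empty relation and $1$ the identity. A **linear simulation** from $F$ to $G$ is a linear map $f$ such that $(s,s')\in F$ implies $(f(s),f(s'))\in G$.

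A **Pre-Kleene algebra** (PKA) is an idempotent semiring with an operator that satisfies

$$1\le a^*,\qquad a\le a^*,\qquad a^*a^*=a^*,\qquad a\le b\Rightarrow a^*\le b^*,\qquad (a^n)^*\le a^*\ \ (n\in\mathbb N).$$

An **analysis** is an operator $\star$ that makes every $\mathbf{TF}(X)$ a PKA and satisfies $1^\star=1$. It follows that $F^\star$ contains the reflexive transitive closure of $F$, and that $F^\star=1$ whenever $F\le1$. An analysis is **robust** if every linear simulation from $F$ to $G$ is also one from $F^\star$ to $G^\star$.

We use three robust analyses. Each sends $0$ to $1$. For $F\ne0$, write the closed convex hull of $\{s'-s:(s,s')\in F\}$ as $\{\delta:T\delta\le c\}$.

- *(Linear recurrence analysis)* $F^{\mathrm{LRA}}$ relates $s$ to $s'$ if $T(s'-s)\le kc$ for some $k\in\mathbb N$.
- *(Polyhedral iteration operator)* $F^{\mathrm{Poly}}$ relates $s$ to $s'$ if $s=s'$, or if the same inequality holds for some integer $k\ge1$ and $s,s'$ lie in the closed convex hulls of the domain and range of $F$, respectively.
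- *(Conic analysis)* $F^{\mathrm{Cone}}$ is defined like $F^{\mathrm{LRA}}$, with $k\ge0$ rational.

The first two are from [1]. The third says that $s'-s$ lies in the closed convex cone generated by the displacements of $F$. From this description it is immediate that it is a robust analysis and also satisfies $a^{**}=a^*$.

### 3.2 Terms

**Terms** are built from the letters of a finite alphabet $\Sigma$ with $0,1,+,\cdot$ and $*$. We write $\mathcal L(e)$ for the regular language of $e$, and $[\![e]\!]$ for its value under an interpretation of the letters. A **body** of $e$ is a term $a$ such that $a^*$ is a subterm of $e$. A term is **proper** if the language of each of its bodies contains a non-empty word. An inequation is **provable** if it holds in every PKA under every interpretation.

An **atom** is a letter or a term of the form $a^*$. Distributing products over sums, outside the stars, turns $e$ into a finite sum of words over atoms. Call this set of words $W(e)$. For example, $W\big((x+1)(y+z)^*\big)$ consists of the two-atom word $x\,(y+z)^*$ and the one-atom word $(y+z)^*$. If $a$ is a body of a proper term, then $W(a)$ contains a non-empty word.

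### 3.3 Flow Graphs

A **flow graph** is a finite directed graph whose edges are labelled by letters or by $1$. It has a root with no incoming edges, from which every vertex is reachable. All flow graphs in this paper are **reducible**: every cycle (non-empty closed path) has a vertex that dominates all of its vertices. A flow graph is **deterministic** if all labels are letters and the edges leaving any one vertex have distinct labels.

A **local cycle** of $v$ is a cycle from $v$ to $v$ whose vertices are all dominated by $v$. It is **primitive** if it visits $v$ only at its ends. Let $L_G(v)$ be the set of vertices on local cycles of $v$, and call $v$ a **header** if this set is non-empty.

For a path $\pi$ through vertices $v_0,\dots,v_k$ with labels $\ell_1,\dots,\ell_k$, define

$$\lceil\pi\rceil=\ell_1\,B_G(v_1)^*\,\ell_2\cdots B_G(v_{k-1})^*\,\ell_k,$$

$$B_G(v)=\sum_{\pi\text{ simple local cycle of }v}\lceil\pi\rceil,\qquad P_G(v)=\Big(\sum_{\pi\text{ simple path from the root to }v}\lceil\pi\rceil\Big)B_G(v)^*.$$

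Here a factor $B_G(u)^*$ is omitted when $u$ is not a header. These are the usual path expressions [13], as the following lemma records (see the appendix for a proof).

**Lemma 1.** *In every analysis, vertex elimination in an admissible order, as defined in [1], assigns $v$ the value of $P_G(v)$. The language $\mathcal L(P_G(v))$ consists of the words spelled by paths from the root to $v$, and $\mathcal L(B_G(v))$ of those spelled by primitive local cycles of $v$.*

## 4 A Language Model of Pre-Kleene Algebra

Informally, the laws allow a loop $a^*$ to be absorbed by a loop $b^*$ when all words of $a$ take the same number of iterations of $b$. This section shows that they allow nothing else.

For a set $K$ of words over atoms, define

$$S(K)=\{\text{atoms }a^*:\ W(a)\subseteq K^n\text{ for some }n\in\mathbb N\},\qquad K^{\circledast}=(K\cup S(K))^*.$$

Let $D(e)$ be the value of $e$ in the semiring of languages over atoms, with each letter $x$ interpreted as $\{x\}$ and the star as $\circledast$.

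**Theorem 1.** *An inequation $e\le e'$ is provable if and only if $W(e)\subseteq D(e')$.*

*Proof.* Languages with $\circledast$ form a PKA. The first four laws are clear, and the fifth follows from $K^n\subseteq K^*$ and $S(K^n)\subseteq S(K)$. By induction $W(e)\subseteq D(e)$, because $W(a)\subseteq D(a)$ gives $a^*\in S(D(a))$. Hence provability implies $W(e)\subseteq D(e')$.

For the converse, since $e=\sum W(e)$, it suffices to show that $w\le c$ is provable for all $w\in D(c)$. We use induction on $c$, where only the case $c=b^*$ needs an argument. Then $w$ is a product of words of $D(b)$ and atoms of $S(D(b))$. A factor of the first kind is at most $b\le b^*$. For a factor $a^*$ of the second kind, $a=\sum W(a)\le b^n$ for some $n$, so $a^*\le(b^n)^*\le b^*$. Finally, $1\le b^*$ and $b^*b^*=b^*$ give $w\le b^*$. ∎

Ordinary languages also form a PKA, so

$$w\in D(c)\quad\text{implies}\quad\mathcal L(w)\subseteq\mathcal L(c).\tag{1}$$

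**Example 4.1.** The inequation $(x+y)(z^6)^*\le x(z^2)^*+y(z^3)^*$ is provable. It merges two different loops into one, so no map between the vertices of the two flow graphs accounts for it.

For a flow graph $H$ and a header $y$, put $S_y=S(D(B_H(y)))$. Let $H^+$ be $H$ with a self-loop labelled $\alpha$ added at each header $y$ for each $\alpha\in S_y$.

**Lemma 2.** *$D(P_H(z))$ is the set of words spelled by paths of $H^+$ from the root to $z$. $D(B_H(y))$ is the set of words spelled by primitive local cycles of $y$ in $H^+$, other than the added self-loops at $y$.*

*Proof.* The new edges change neither dominance nor the set of headers. They add $S_y$ to the simple local cycles of $y$, and $D(B_H(y)^*)=(D(B_H(y))\cup S_y)^*$. So evaluating the path expressions of $H$ with $\circledast$ is the same as evaluating those of $H^+$ with the ordinary star. The proof of the language part of Lemma 1 now applies to $H^+$ unchanged. ∎

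These descriptions yield decision procedures, given in the appendix.

**Theorem 2.** *Provability of inequations between terms is coNP-complete. If $H$ is deterministic, provability of $P_G(v)\le P_H(z)$ is decidable in time polynomial in the sizes of $G$ and $H$.*

## 5 Robustness Implies No Further Laws

The model of Section 4 is not a program analysis. This section replaces it by a finite model on the number line, and then extends that model to all transition formulas.

A **track** for a word $u_1\cdots u_m$ over atoms is a sequence of $m+1$ distinct **nodes** joined by **steps** labelled $u_1,\dots,u_m$. Given a collection of disjoint tracks, write $p\le q$ if $p$ and $q$ occur in this order on one track, and $\mathrm{lab}(p,q)$ for the word between them. Put

$$R(K)=\{(p,q):p\le q\text{ and }\mathrm{lab}(p,q)\in K\}.$$

Then $R(K)R(K')\subseteq R(KK')$.

**Lemma 3 (Extension).** *Let $N$ be a finite set of primes, and let $\mathcal F$ be the semiring of relations on $\mathbb Q$ of the form $A$ or $1\cup A$, where $A\subseteq N\times N$. Every operator $\circledast$ that makes $\mathcal F$ a PKA with $1^\circledast=1$ extends to a computable robust analysis.*

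The proof is in the appendix.

**Theorem 3.** *Let $e$ be proper and $e'$ arbitrary. If $e\le e'$ is not provable, then it fails in some computable robust analysis, under an interpretation by formulas in one variable.*

*Proof.* Choose $w\in W(e)\setminus D(e')$. Take disjoint tracks for $w$ and for every word of $W(a)$, for every body $a$ of $e$. Let the nodes be distinct primes, forming a set $N$.

For $F\in\mathcal F$, say that $F$ *accepts* a body $a$ of $e$ if, for some $n$, the relation $F^n$ connects the two ends of the track of every word in $W(a)$. Let $\sigma(F)$ be the set of steps labelled $a^*$ such that $F$ accepts $a$. Define $F^\circledast$ as the reflexive transitive closure of $F\cup\sigma(F)$.

Since $\sigma$ is monotone and $\sigma(F^n)\subseteq\sigma(F)$, this makes $\mathcal F$ a PKA. Since $e$ is proper, $\sigma(1)=\emptyset$, and so $1^\circledast=1$. Extend $\circledast$ by Lemma 3, and interpret each letter as the set of steps that it labels.

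Every step belongs to the value of its label. This follows by induction on the label: if it holds for the atoms in $W(a)$, then $[\![a]\!]$ accepts $a$ with $n=1$. Hence $[\![e]\!]$ connects the ends of the track of $w$.

On the other hand, $[\![c]\!]\cap N^2\subseteq R(D(c))$ for every term $c$, by induction on $c$. Sums and products are immediate, because relations in $\mathcal F$ relate nodes only to nodes. For the star, suppose that $F\cap N^2\subseteq R(K)$ and that $F$ accepts $a$. Then $W(a)\subseteq K^n$ for some $n$. Thus $\sigma(F)\subseteq R(S(K))$, and $F^\circledast\cap N^2\subseteq R(K^\circledast)$.

Since $w\notin D(e')$, the relation $[\![e']\!]$ does not connect the ends of the track of $w$. ∎

## 6 A Worst-Case Analysis

The analysis in Theorem 3 is artificial and depends on the inequation. We now show that, when the original program is a deterministic flow graph, linear recurrence analysis refutes every unprovable inequation with a proper left-hand side.

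**Definition.** A term $e'$ is **separated** if no word of $W(e')$ has two adjacent starred atoms, and every body $b$ of $e'$ satisfies:

- *(Guarding)* Every word of $W(b)$ begins and ends with a letter and has no two adjacent starred atoms.
- *(Counting)* Every $\omega\in\mathcal L(b)^*$ lies in $\mathcal L(b)^n$ for only one $n$, denoted $n_b(\omega)$.

If $H$ is deterministic then $P_H(z)$ is separated. The conditions on atoms hold by the form of $\lceil\pi\rceil$. Counting holds because a word read from a header determines a path, and hence its number of returns to that header.

**Theorem 4.** *Let $\star$ be an analysis with $\mathrm{conv}(F)\subseteq F^\star\subseteq F^{\mathrm{LRA}}$ for every finite $F$, such as $\mathrm{LRA}$ or $\mathrm{Poly}$. Let $e$ be proper and $e'$ separated, and suppose that $e\le e'$ is not provable. Then there is an interpretation of the letters by non-empty finite sets of integer transitions under which $[\![e]\!]\setminus[\![e']\!]$ contains an integer transition. Moreover, for letters $x$ and $y$, $[\![xy]\!]=0$ unless $xy$ is a factor of a word of $\mathcal L(e)$.*

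### 6.1 The Interpretation

Choose $w\in W(e)\setminus D(e')$. We build a finite forest of disjoint tracks. Its roots are a track for $w$ and a track for each single letter.

A step labelled $a^*$ is a **star step**. Recursively, give it four **children** for each $u\in W(a)$: two tracks for $u$, and two for the word $u^\circ$ obtained by deleting the starred atoms of $u$. Since $e$ is proper, every star step has at least four children, of which at least two are non-empty. Write $s_\tau,t_\tau$ for the first and last nodes of a track $\tau$, and $p_v,q_v$ for the ends of a step $v$.

A **choice** $J$ selects one child of every star step. For $p\le q$, let $\omega_J(p,q)\in\Sigma^*$ be the word read from $p$ to $q$ when every star step is replaced, recursively, by its selected child. Since $u^\circ\in\mathcal L(u)$, we have $\omega_J(p,q)\in\mathcal L(\mathrm{lab}(p,q))$.

Give each child track $\tau$ a positive rational weight $\theta_\tau$, so that the weights of the children of each star step sum to $1$. Selecting children independently with these probabilities makes $J$ random. We require the following.

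> (G) Let $b$ be a body of $e'$, and let $p\le q$ satisfy $\omega_J(p,q)\in\mathcal L(b)^*$ for all $J$. If the expectation of $n_b(\omega_J(p,q))$ is an integer, then $n_b(\omega_J(p,q))$ does not depend on $J$.

Such weights exist. The expectation is a polynomial function on a product of simplices, and its values at the vertices are the numbers $n_b(\omega_J(p,q))$. If these are not all equal, the polynomial is non-constant, and it takes only finitely many integer values. So (G) excludes the zero sets of finitely many non-zero polynomials, and some rational interior point avoids them all.

Let $N$ be the set of nodes. Let $V$ be the rational vector space with basis $N$, modulo the relations

$$p_v=\sum_{\tau\text{ child of }v}\theta_\tau s_\tau,\qquad q_v=\sum_{\tau\text{ child of }v}\theta_\tau t_\tau\qquad\text{for every star step }v.$$

Identify $V$ with some $\mathbb Q^X$ so that all nodes become integer vectors. Interpret each letter as the set of steps that it labels.

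### 6.2 Flows

**Lemma 4.** *Let $E$ be a set of pairs $\varepsilon=(p_\varepsilon,q_\varepsilon)$ with $p_\varepsilon<q_\varepsilon$. Suppose that distinct nodes $p,q$ satisfy*

$$q-p=\sum_{\varepsilon\in E}\lambda_\varepsilon(q_\varepsilon-p_\varepsilon)\quad\text{in }V,\qquad\text{with all }\lambda_\varepsilon\ge0.$$

*Then $p<q$ on some track $\tau_0$, and there are numbers $\alpha_v\ge0$ for the star steps with the following property. Put $d_\tau=\theta_\tau\alpha_v$ if $\tau$ is a child of $v$, and $d_\tau=0$ if $\tau$ is a root. Then $d_{\tau_0}=0$. On each track $\tau$, the pairs $\varepsilon$ with values $\lambda_\varepsilon$ and the star steps $v$ with values $\alpha_v$ form a flow. This flow has value $1$ from $p$ to $q$ if $\tau=\tau_0$, and value $d_\tau$ from $s_\tau$ to $t_\tau$ otherwise.*

*Proof.* For some rationals $\alpha_v,\beta_v$, the following holds in $\mathbb Q^N$:

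$$q-p=\sum_\varepsilon\lambda_\varepsilon(q_\varepsilon-p_\varepsilon)+\sum_v\alpha_v\Big(\sum_{\tau\text{ child of }v}\theta_\tau s_\tau-p_v\Big)+\sum_v\beta_v\Big(q_v-\sum_{\tau\text{ child of }v}\theta_\tau t_\tau\Big).$$

Let $N_\tau$ be the set of nodes on $\tau$ and its descendants. Summing the coefficients over $N_\tau$ shows that $[q\in N_\tau]-[p\in N_\tau]$ equals $\theta_\tau(\alpha_v-\beta_v)$ if $\tau$ is a child of $v$, and equals $0$ if $\tau$ is a root.

Each $v$ has at least four children, so for one of them $N_\tau$ contains neither $p$ nor $q$. Hence $\alpha_v=\beta_v$. It follows that $p$ and $q$ lie in the same sets $N_\tau$, and so on the same track $\tau_0$.

Restricted to one track $\tau$, the equation now reads

$$\sum_{\varepsilon\text{ on }\tau}\lambda_\varepsilon(q_\varepsilon-p_\varepsilon)+\sum_{v\text{ on }\tau}\alpha_v(q_v-p_v)=d_\tau(t_\tau-s_\tau)+[\tau=\tau_0]\,(q-p).\tag{2}$$

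For a step $j$ of $\tau$, sum the coefficients of the nodes after $j$. This gives

$$\sum_{\varepsilon\text{ spanning }j}\lambda_\varepsilon+\alpha_j=d_\tau+\chi_j,\tag{3}$$

where $\alpha_j=0$ for a letter step. Here $\chi_j=0$ unless $j$ lies between $p$ and $q$, in which case it is $1$ if $p<q$ and $-1$ if $q<p$.

Every star step $v$ has a non-empty child $\tau\ne\tau_0$. Applying (3) to a step of this child gives $\alpha_v\ge0$, by induction from the leaves. Next, if $\tau\ne\tau_0$ and $d_\tau=0$, then (3) forces all coefficients on $\tau$ to vanish. Descending from the root above $\tau_0$, we obtain $d_{\tau_0}=0$. Then (3) on $\tau_0$ gives $p<q$, and (2) is the required flow condition. ∎

In particular, **distinct nodes are distinct points of $V$**. Otherwise Lemma 4 applies with $E=\emptyset$, and (3) makes every step between $p$ and $q$ a star step with $\alpha_v>0$. The same then holds on a non-empty child of that step, and so on without end, although the forest is finite.

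**Lemma 5.** *Let $b$ be a body of $e'$, and let $E=R(D(b))$. If $E^{\mathrm{LRA}}$ relates a node $p$ to a node $q$, then $(p,q)\in R(D(b^*))$.*

*Proof.* We may assume $p\ne q$. By Guarding, the words of $D(b)$ are non-empty. Since $E$ is finite, we have $q-p=\sum_\varepsilon\lambda_\varepsilon(q_\varepsilon-p_\varepsilon)$ with $\lambda_\varepsilon\ge0$ and $\sum_\varepsilon\lambda_\varepsilon\in\mathbb N$. Apply Lemma 4.

Call a star step *open* if $\alpha_v>0$. The *active segments* are the segment $I_0$ from $p$ to $q$, and the children of the open steps. All non-zero flow lies on active segments. A *route* of an active segment is a path from its beginning to its end made of pairs in $E$ and open steps. Since tracks are acyclic, the flow on an active segment $I$ is a positive combination of routes, whose total weight is the flow value $f_I>0$.

*Step 1: the total flow is an expected number of iterations.* By (1), each pair in $E$ spells a word of $\mathcal L(b)$ under every choice $J$. By induction from the leaves, each active segment $I$ and each open step $v$ therefore spells a word of $\mathcal L(b)^*$. Write $n_J(I)$ and $n_J(v)$ for the values of $n_b$ on these words. For every route of $I$,

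$$n_J(I)=\#\{\text{pairs of }E\text{ on the route}\}+\sum_{\text{open steps }v\text{ of the route}}n_J(v).\tag{4}$$

Let $m(I)$ and $m(v)$ be the expectations, so that $m(v)=\sum_\tau\theta_\tau m(\tau)$ over the children of $v$. Take expectations in (4) and sum over the weighted routes. Since $f_\tau=\theta_\tau\alpha_v$ for a child $\tau$ of an open step $v$,

$$f_I\,m(I)=\sum_{\varepsilon\text{ on }I}\lambda_\varepsilon+\sum_{v\text{ open on }I}\ \sum_{\tau\text{ child of }v}f_\tau\,m(\tau).$$

The sum of these equations over all active segments telescopes to $m(I_0)=\sum_\varepsilon\lambda_\varepsilon$. This is an integer, so by (G), $n_J(I_0)$ does not depend on $J$.

*Step 2: open steps are justified by the laws.* Fix a route of $I_0$ and an open step $v$ of it, labelled $a^*$. The summands in (4) depend on disjoint parts of $J$, so $n_J(v)$ is a constant $n$. Hence $n_J(\tau)=n$ for every child $\tau$ of $v$ and every $J$.

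Let $u\in W(a)$. Take a route of a child labelled $u$, and let $k$ be its number of pairs in $E$. By (1), deleting the starred atoms from the label of such a pair leaves a word of $\mathcal L(b)$. Thus $u^\circ\in\mathcal L(b)^k$. Since $u^\circ$ also labels a child of $v$, we get $k=n$.

If this route had an open step, that step would spell a non-empty word under a choice $J$ that selects only non-empty children. Then (4) would give $n>k$. So the route has no open step, and $u\in D(b)^n$.

This holds for all $u\in W(a)$, so $a^*\in S(D(b))$. The route of $I_0$ therefore factors $\mathrm{lab}(p,q)$ into words of $D(b)$ and atoms of $S(D(b))$. ∎

### 6.3 Proof of Theorem 4

Every step belongs to the value of its label, by induction on the label. Indeed, let $v$ be labelled $a^*$. By the induction hypothesis and the reflexivity of stars, $(s_\tau,t_\tau)\in[\![a]\!]$ for every child $\tau$ of $v$. The pair $(p_v,q_v)$ is a convex combination of these finitely many pairs, so it lies in $[\![a]\!]^\star$ by the assumption on $\star$ and monotonicity. Hence $[\![e]\!]$ connects the ends of the root track for $w$.

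Next we show, for the bodies $b$ of $e'$ from the innermost outwards, that

$$[\![b]\!]\subseteq R(D(b))\qquad\text{and}\qquad[\![b^*]\!]\cap N^2\subseteq R(D(b^*)).$$

A transition of $[\![b]\!]$ is witnessed by a word $u_1\cdots u_m\in W(b)$ and a sequence of $m+1$ states. By Guarding, each of these states is an end of a letter step, and so is a node. By the induction hypothesis, the transition lies in $R(D(u_1)\cdots D(u_m))\subseteq R(D(b))$. The second inclusion follows from the first, from $F^\star\subseteq F^{\mathrm{LRA}}$ for finite $F$, and from Lemma 5.

The same argument gives $[\![e']\!]\cap N^2\subseteq R(D(e'))$. As $w\notin D(e')$, the relation $[\![e']\!]$ does not connect the ends of the root track for $w$.

Finally, if $[\![xy]\!]\ne0$, then $x$ and $y$ label consecutive steps of a track in the tree of $w$. A choice that leads to this track spells a word of $\mathcal L(w)\subseteq\mathcal L(e)$ with the factor $xy$. ∎

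**Example 6.1.** The hypothesis that $e'$ is separated cannot be dropped. LRA satisfies $x^*y^*\le y^*x^*$, because its summaries are invariant under translation. Both LRA and Poly satisfy $(x^2+x^3)^*\le(x+x^3)^*$, whose right-hand side violates Counting. The reason is that $C+C=2C$ and $C\cap3C\subseteq2C$ for every convex set $C$. Neither inequation is provable, by Theorem 1.

## 7 Robustness Under Program Transformations

### 7.1 Stuttering Simulations

To compare analyses, we keep the shape of a stuttering simulation and let its weights vary.

**Definition.** A **simulation scheme** consists of flow graphs $G$ and $H$ without parallel edges, and a map $h$ from the vertices of $G$ to those of $H$, such that:

- The edges of $H$ carry pairwise distinct letters, and $h$ sends root to root.
- Each edge $(u,v)$ of $G$ carries the letter of the edge $(h(u),h(v))$, or else carries $1$ and has $h(u)=h(v)$.
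- Every cycle of $G$ contains a letter.

An analysis **respects** the scheme if it satisfies $P_G(v)\le P_H(h(v))$ for all $v$ and all interpretations.

For a robust analysis, this is equivalent to the conclusion of [1, Theorem 5] holding for all stuttering simulations $\langle h,f\rangle$ of this shape. In one direction, take $f$ to be the identity. In the other, robustness of the operators makes $f$ a simulation from the summary at $v$ to the value of $P_G(v)$ under the weights of $H$.

Each path $\pi$ of $G$ has an image $h(\pi)$ in $H$, obtained by dropping the edges labelled $1$. Following [1], a scheme is **loop-preserving** if it satisfies:

- *(Loop membership)* $u\in L_G(v)$ implies $h(u)\in L_H(h(v))$.
- *(Non-nesting)* If $u\in L_G(v)$, $u\ne v$ and $h(u)=h(v)$, then $u$ is not a header.
- *(Consistent unrolling)* For each header $v$ there is $n\ge1$ such that the image of every primitive local cycle of $v$ leaves $h(v)$ exactly $n$ times.

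(The condition $u\ne v$ is implicit in [1], and "primitive" has the meaning used in the proofs there.)

**Theorem 5.** *For a simulation scheme, the following are equivalent: (a) it is loop-preserving; (b) every analysis respects it; (c) LRA respects it; (d) Poly respects it.*

*Proof.* The implication from (a) to (b) is the theorem of Kincaid and Zhu, which we rederive for completeness. We show that $B_G(v)^*\in S_{h(v)}$ for each header $v$, innermost first.

The image of a simple local cycle $\pi$ of $v$ is a local cycle of $h(v)$, by Loop membership. By Consistent unrolling it splits into $n$ primitive ones. Each starred atom $B_G(u)^*$ of $\lceil\pi\rceil$ labels a self-loop of $H^+$ at $h(u)$ by induction, and $h(u)\ne h(v)$ by Non-nesting. So $\lceil\pi\rceil\in D(B_H(h(v)))^n$ by Lemma 2, as required. Every word of $W(P_G(v))$ is therefore spelled by a path of $H^+$ from the root to $h(v)$, and Theorem 1 gives (b).

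Clearly (b) implies (c) and (d). Assume (c) or (d). Each $P_G(v)$ is proper and $H$ is deterministic, so $P_G(v)\le P_H(h(v))$ is provable by Theorem 4.

Let $v$ be a header. A word of $W(P_G(v))$ ends with the atom $B_G(v)^*$, and is spelled by a path of $H^+$ that ends at $h(v)$. Hence $h(v)$ is a header and $B_G(v)^*\in S_{h(v)}$. By (1),

$$\mathcal L(B_G(v))\subseteq\mathcal L(B_H(h(v)))^n\quad\text{for some }n.$$

Letters identify the edges of $H$. So the image of every primitive local cycle of $v$ is a concatenation of $n$ primitive local cycles of $h(v)$, and $n\ge1$ because images of cycles are non-empty. This gives Loop membership and Consistent unrolling.

If $u$ violated Non-nesting, we could insert a local cycle of $u$ into a primitive local cycle of $v$ through $u$. The result would again be a primitive local cycle of $v$, and its image would leave $h(v)$ more than $n$ times. ∎

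To find the schemes that some analysis respects, we need a form of imprecision that all analyses share.

**Lemma 6.** *For every analysis there are a definable equivalence relation $E$ on $\mathbb Q^3$ with two classes, and inequivalent states $s,t$, such that $(s,t)\in E^\star$.*

*Proof.* Let $F$ be $n'=n\wedge i'=i+1\wedge x'=x+n$. For $m\in\mathbb N$, put $s_m=(m,0,0)$ and $Z_m=\{(m,i,mi):i\in\mathbb Q\}$. Suppose that for every $m$, the relation $F^\star$ relates $s_m$ only to states of $Z_m$. Then the definable set

$$\{x:\exists m\in\mathbb N.\ (s_m,(m,m,x))\in F^\star\}$$

is the set of squares, which is not ultimately periodic. So $(s_m,t)\in F^\star$ for some $m$ and some $t\notin Z_m$.

Let $E$ have $Z_m$ and its complement as classes. A transition of $F$ starts in $Z_m$ exactly when it ends there, so $F\subseteq E$. Hence $(s_m,t)\in E^\star$. ∎

**Theorem 6.** *For a simulation scheme, the following are equivalent: (a) it satisfies Loop membership; (b) conic analysis respects it; (c) some analysis respects it, whether or not that analysis is robust or computable.*

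*Proof.* Assume (a), and work in any PKA with $a^{**}=a^*$. Take a path $\rho$ of $H$, and insert any number of factors $B_H(y)^*$ at its visits to headers $y$. Since $B_H(y)^*\in S_y$, the resulting word is spelled by a path of $H^+$. By Lemma 2 and Theorem 1, it is at most $P_H(z)$ if $\rho$ leads from the root to $z$, and at most $B_H(z)^*$ if $\rho$ is a local cycle of $z$.

We show $B_G(v)^*\le B_H(h(v))^*$ for each header $v$, innermost first. For a simple local cycle $\pi$ of $v$, replace each atom $B_G(u)^*$ of $\lceil\pi\rceil$ by $B_H(h(u))^*$. This can only increase the value, and it gives a word of the above form for the local cycle $h(\pi)$. So $B_G(v)\le B_H(h(v))^*$, and the claim follows from $a^{**}=a^*$. The same replacement gives $P_G(v)\le P_H(h(v))$. This proves (b), which implies (c).

Now suppose that (a) fails, and fix an analysis. Some vertex $v$ has a primitive local cycle $\pi$ whose image $\rho$ is not a local cycle of $y=h(v)$. By reducibility, a vertex $d\ne y$ of $\rho$ dominates all of $\rho$. Put $M=L_H(d)\setminus\{d\}$. Then $y\in M$, and $\rho$ stays in $M\cup\{d\}$.

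Take $E,s,t$ from Lemma 6. Let $Y_z=\mathbb Q^3$ for $z\in M$, and $Y_z=\{s,t\}$ for every other vertex $z$ of $H$. Interpret the edge $(z,z')$ as $1$ if $z,z'\in M$, and as $E\cap(Y_z\times Y_{z'})$ otherwise. Every edge relation is contained in $E$, and contains $(s,s)$ and $(t,t)$.

We claim that $[\![B_H(z)]\!]\subseteq1$ for every header $z$. By induction the inner stars evaluate to $1$, so it suffices to consider products along local cycles. If $z\in M$, these cycles stay in $M$ and the product is $1$. Otherwise the product is contained in $E\cap\{s,t\}^2\subseteq1$. Thus all stars of $H$ evaluate to $1$. It follows that $[\![P_H(y)]\!]\subseteq E$, which excludes $(s,t)$.

In contrast, the product along $\rho$ contains $E$. Given $(r,r')\in E$, keep the state $r$ until the first arrival at $d$, and move on that edge to the representative in $\{s,t\}$ of its class. Keep this state until the last departure from $d$, and move on that edge to $r'$.

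The word of $\pi$ lies in $\mathcal L(B_G(v))$, so $E\subseteq[\![B_G(v)]\!]$, and hence $(s,t)\in[\![B_G(v)^*]\!]$. Any path from the root to $v$ relates $s$ to itself, so $(s,t)\in[\![P_G(v)]\!]$. The analysis does not respect the scheme. ∎

**Example 7.1.** Let $H$ have an entry edge $c$ leading to a cycle $ab$. Rotating the loop turns $c(ab)^*a$ into $ca(ba)^*$. The new header is mapped to a vertex that is not a header, so Loop membership fails. Hence no analysis satisfies $a(ba)^*\le(ab)^*a$.

LRA and conic analysis differ only in whether the iteration count is an integer. By Theorems 5 and 6, this one difference accounts for both Non-nesting and Consistent unrolling.

### 7.2 Control-Flow Refinement

Consider the loop $e'=(\sum_{x\in\Sigma}x)^*$, and suppose that certain pairs of consecutive branches are known to be infeasible. Let $\Gamma$ be the directed graph on $\Sigma$ whose edges are the remaining pairs. Call $e$ an **exact refinement** if $\mathcal L(e)$ is the set of words all of whose adjacent pairs are edges of $\Gamma$.

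Recall that a strongly connected component containing a cycle has a period $d$, the greatest common divisor of its cycle lengths. It splits into cyclic classes $C_i$ for $i\in\mathbb Z/d$, and its edges lead from $C_i$ to $C_{i+1}$. Any vertex of $C_i$ is joined to any vertex of $C_j$ by paths of all sufficiently large lengths congruent to $j-i$.

**Theorem 7.** *The following are equivalent.*

*(a) Some exact refinement $e$ makes $e\le e'$ provable.*

*(b) Some exact refinement $e$ satisfies $e\le e'$ for Poly, under every interpretation in which the infeasible pairs evaluate to $0$.*

*(c) Every strongly connected component of $\Gamma$ that contains a cycle has an index $i$ with $C_i\times C_{i+1}\subseteq\Gamma$.*

*Proof.* Clearly (a) implies (b). Assume (b). Replacing every starred subterm whose language contains only the empty word by $1$ changes neither the language nor the value of $e$, and makes $e$ proper. The term $e'$ is separated, and the interpretation in Theorem 4 makes all infeasible pairs $0$. So (a) holds.

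Assume (c). For a component with a cycle, let $B$ be the set of its paths that have $d$ letters and begin in $C_{i+1}$. Any two words of $B$ can be concatenated. Cut a path of $\Gamma$ into its at most $|\Sigma|$ maximal pieces within components. A piece with at least $4d$ letters has the form $u\beta_1\cdots\beta_ku'$, with $k\ge2$, all $\beta_j\in B$, and $|u|,|u'|<d$. Replace each such piece by the term $u\beta_1(\sum B)^*\beta_ku'$.

Only finitely many terms arise in this way, and their sum is an exact refinement. Since $B\subseteq\Sigma^d$, Theorem 1 gives (a).

Assume (a). By Theorem 1, every starred atom $a^*$ in $W(e)$ has $W(a)\subseteq\Sigma^n$ for some $n$. Fix a component with a cycle, and let $M$ be a common multiple of $d$ and of the positive numbers $n$. The component has a cycle $\gamma$, of length divisible by $M$, in which the letters at the positions of each residue modulo $M$ exhaust a cyclic class. To obtain it, visit each letter at each compatible residue in turn.

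For large $k$, the word $\gamma^k$ lies in $\mathcal L(w)$ for some $w\in W(e)$, and some starred atom $a^*$ of $w$ matches a factor of length at least $|\gamma|$. This factor is a concatenation of words of $W(a)$, all of one length dividing $M$. Their last letters therefore include a whole class $C_i$, and their first letters include all of $C_{i+1}$. So every pair in $C_i\times C_{i+1}$ is a factor of a word of $\mathcal L(e)$, and is thus an edge of $\Gamma$. ∎

**Example 7.2.** In $(x+y)^*$, let $xx$ be the only infeasible pair. Then $\Gamma$ is strongly connected with period $1$, and (c) fails. Every way of writing the loop that removes exactly the infeasible paths makes the polyhedral operator lose precision on some program in which $xx$ really is infeasible.

## 8 Conclusion

For proper left-hand sides, the Pre-Kleene laws account for every inequation that all robust analyses satisfy. When the original program is a deterministic reducible flow graph, they also account for every such inequation that the polyhedral operator satisfies. Among simulation schemes, a different iteration operator can dispense with Non-nesting and Consistent unrolling, but never with Loop membership.

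Our results on flow graphs concern vertex elimination on reducible graphs. We have not determined the laws of the polyhedral operator for right-hand sides that are not separated. The programs constructed in Theorem 4 may also have exponentially many variables, and we do not know whether a fixed number suffices.

## Appendix: Proofs

### Proof of Lemma 1

Eliminating $v$ adds $w(p,v)w(v,v)^*w(v,q)$ to $w(p,q)$ for $p,q\ne v$, multiplies $w(p,v)$ on the right by $w(v,v)^*$, and removes the edges leaving $v$. An order is admissible if each $v$ comes after all other vertices of $L_G(v)$. In an analysis, the factors $0^*$ equal $1$.

We claim the following after a set $Z$ has been eliminated. For $p\notin Z$, the weight $w(p,q)$ is the sum of $\lceil\pi\rceil$ over the non-empty simple paths $\pi$ from $p$ to $q$ with interior in $Z$ (simple cycles if $p=q$), multiplied by $B_G(q)^*$ if $q\in Z$.

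Let $v$ be eliminated next. Every cycle through $v$ whose other vertices lie in $Z$ is local to $v$. Otherwise its dominating vertex $d\in Z$ would have $v\in L_G(d)$, contrary to admissibility. Since also $L_G(v)\setminus\{v\}\subseteq Z$, we have $w(v,v)=B_G(v)$.

It remains to check that such paths $\pi_1$ from $p\ne v$ to $v$ and $\pi_2$ from $v$ to $q\ne v$ share no vertex $z\in Z$. If they did, the cycle from $v$ through $z$ would be local, so $v$ would dominate $z$. Then $v$ would dominate all of $\pi_1$, since the part before $z$ avoids $v$. This gives $p\in L_G(v)$, again contrary to admissibility. The claim follows, and with it the first statement.

For the languages, take a path from the root $v_0$, and let $v_{i+1}$ be the vertex that follows its last visit to $v_i$. The path is obtained from the simple path $v_0,v_1,\dots$ by inserting at some vertices $v_i$ a cycle that avoids $v_0,\dots,v_{i-1}$. The vertex dominating this cycle dominates $v_i$, so it is among $v_0,\dots,v_i$ and must be $v_i$. The cycle is therefore a concatenation of primitive local cycles of $v_i$.

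The same decomposition applies to a primitive local cycle of $v$, with $v_0=v$ and the last edge set aside. Here the dominating vertex of an inserted cycle is strictly dominated by $v$, so it is again among $v_1,\dots,v_i$. Conversely, inserting local cycles at interior vertices of a simple local cycle gives a primitive one. Both language statements follow by induction from the innermost headers. ∎

### Proof of Theorem 2

Only letters and starred subterms of $e$ occur in the relevant words, so restrict all languages to these atoms. Words of $W(e)$ and of each $W(a)$ have length at most $|e|$. If such a word lies in $K^n$ with $n>|e|$, then dropping empty factors puts it in $K^{|e|}$. So only $n\le|e|$ matters in the definition of $S$.

A certificate of unprovability gives a set $T_b$ of starred subterms of $e$ for each body $b$ of $e'$. Define $D_T$ like $D$, with $T_b$ in place of $S(D(b))$. The certificate also contains:

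- a word of $W(a)\setminus D_T(b)^n$, for each $b$, each $a^*\notin T_b$ and each $n\le|e|$;
- a word of $W(e)\setminus D_T(e')$.

These conditions are checked in polynomial time by matching regular expressions. They imply $S(D(b))\subseteq T_b$ and $D(c)\subseteq D_T(c)$, by induction on the subterms $c$ of $e'$, so the inequation is unprovable. Conversely, if it is unprovable, the sets $T_b=S(D(b))$ give a certificate.

For hardness, take a formula in disjunctive normal form over $m$ variables. Encode each consistent conjunction as a product of $m$ factors $x$, $y$ or $x+y$, according to whether the variable is positive, negative or absent. The formula is a tautology exactly when $(x+y)^m$ is provably below the sum of these products.

For flow graphs, note that the simple paths from the root are those that take no back edge, meaning an edge whose target dominates its source. Likewise, the simple local cycles are those whose only back edge is the last. So $W(P_G(v))$ and each $W(B_G(u))$ are recognized by acyclic automata of linear size, with starred atoms named by headers of $G$.

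Process the headers $u$ of $G$ innermost first. For each header $y$ of $H$, decide whether $B_G(u)^*\in S_y$ by testing $W(B_G(u))\subseteq D(B_H(y))^n$ for all $n$ up to twice the number of vertices of $G$. This involves only atoms that were already processed. By Lemma 2, the right-hand side is recognized by a deterministic automaton made of $n$ copies of part of $H^+$, so the test takes polynomial time. A last test of the same kind decides $W(P_G(v))\subseteq D(P_H(z))$. ∎

### Proof of Lemma 3

We use the right Kan extension. For $F\in\mathbf{TF}(X)$, let

$$F^\star=\{(s,s'):(\ell s,\ell s')\in G^\circledast\text{ for all }G\in\mathcal F\text{ and all linear simulations }\ell\text{ from }F\text{ to }G\}.$$

*The operator satisfies the laws and is robust.* The relation $F^\star$ is an intersection of preorders containing $F$, which gives the first three laws. Simulations compose, which gives robustness and monotonicity. A simulation from $F$ to $G$ is one from $F^n$ to $G^n$, and $(G^n)^\circledast\subseteq G^\circledast$, which gives the fifth law. Every $\ell$ is a simulation from $1$ to $1$, so $1^\star=1$.

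*It extends $\circledast$.* Let $F\in\mathcal F$. The identity simulation gives $F^\star\subseteq F^\circledast$. If $F\subseteq1$, both sides are $1$. Otherwise $F$ contains a pair $(p,q)$ of distinct primes. A simulation $x\mapsto\lambda x$ with $\lambda\ne0$ must send this pair to a pair of primes with the same ratio, so $\lambda=1$. In that case $F\subseteq G$, and so $F^\circledast\subseteq G^\circledast$. The zero map imposes no constraint. Hence $F^\star=F^\circledast$.

*It is effectively definable.* For a set $U$ of linear forms and $G\in\mathcal F$, put

$$C(U,G)=\{(s,s'):(\ell s,\ell s')\in G\text{ for all }\ell\in U\}.$$

The relation $G$ is a finite union of affine subspaces of $\mathbb Q^2$, namely points and possibly the diagonal. If $U$ is an affine space, so is its image under $\ell\mapsto(\ell s,\ell s')$. That image lies in $G$ exactly when it lies in one of these subspaces, which can be checked on an affine basis of $U$. So a formula for $C(U,G)$ can be computed whenever $U$ is a finite union of affine spaces.

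The set $U_G$ of linear simulations from $F$ to $G$ is computed by sampling, in the manner of [14]. Start with $U$ the space of all linear forms. While some $(s,s')\in F$ lies outside $C(U,G)$, intersect $U$ with $\{\ell:(\ell s,\ell s')\in G\}$.

The set $U$ remains a finite union of affine spaces containing $U_G$, and it shrinks strictly in each round. Such unions are Zariski closed, so the process terminates, and it does so with $U=U_G$. Since $\mathcal F$ is finite, $F^\star=\bigcap_{G\in\mathcal F}C(U_G,G^\circledast)$ is a computable transition formula. ∎
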